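\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic consensus under decaying persistent excitation\\ on rooted networks of infinite depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a first-order alignment model with communication failures on infinite connected networks of bounded degree. A root keeps its opinion, and the links among the other agents are two-way. Each link is only required to carry an interaction of order $t^{-\beta}$ in every time window of fixed length. On finite rooted digraphs, Cicolani, Continelli and Pignotti obtained consensus when $\beta$ is at most the inverse of the depth, a range that shrinks to $\beta=0$ as the depth grows.

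For reciprocal weights and no time delay, we prove that there is an infinite network on which every agent converges to the root, for all such weights and all bounded initial data, if and only if $\beta\le(2-\sqrt2)/4$. The infinite chain is far from optimal: it tolerates a nonincreasing excitation $\eps(t)$ if and only if $\eps(t)(\ln t)^2\to\infty$. Both restrictions are needed. With a constant influence function, an arbitrarily small delay or asymmetry can prevent consensus on every network of this class, even for $\beta=0$.
\end{abstract}

\section{Introduction}

In alignment models of Hegselmann--Krause or Cucker--Smale type, communication failures are described by weights $\alpha_{ij}(t)\in[0,1]$ that may vanish at some times. Consensus is then commonly derived from a Persistence Excitation Condition, which asks the links to carry a fixed amount of interaction in every time window of length $T$ (see \cite{BF,CCP}).

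Recently, Cicolani, Continelli and Pignotti \cite{CCP2} allowed this amount to decay:
\begin{equation}\label{PEbeta}
\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\frac{\tilde\alpha}{(1+t)^\beta},\qquad t\ge0.
\end{equation}
On a finite rooted digraph, with bounded delays and no symmetry assumption, they proved consensus for $\beta\le1/\gamma_r$. Here the depth $\gamma_r$ is the largest distance from the root.

For finitely many agents with reciprocal weights, $\alpha_{ij}=\alpha_{ji}$, more is known. It suffices that the links with nonintegrable weight form a connected graph \cite{HT}. This principle survives a bounded asymmetry \cite{HT}, a slowly growing one \cite{MG}, and, under suitable assumptions, bounded delays \cite{PC}. However, all these arguments use the finiteness of the network.

The aim of this paper is to find out what is left when $\gamma_r=\infty$. Can a root lead an infinitely deep network while the excitation decays polynomially? If so, how fast may it decay?

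We consider connected networks of bounded degree with two-way links, in which the root keeps its opinion. For reciprocal weights and no delay, the answer is given by the exponent
\begin{equation}\label{betastar}
\beta_*:=\frac{2-\sqrt2}{4}=0.1464\ldots
\end{equation}
We construct a network on which, under \eqref{PEbeta} with $\beta\le\beta_*$, every agent converges to the root for all bounded initial data. For $\beta>\beta_*$, we show that no infinite network has this property.

The network that attains $\beta_*$ alternates long paths and large, well connected groups. A long path alone does not suffice: on the infinite chain the borderline decay is $(\ln t)^{-2}$. Finally, in contrast with the finite case, we show that the linear model on an infinite two-way network never withstands a delay or an asymmetry. Thus our results complement those of \cite{CCP2} and do not contain them.

On infinite graphs, the closest literature concerns random walks among time-dependent conductances. Heat kernel bounds for uniformly positive conductances are studied in \cite{DD,HK}, and degenerate ones are treated in \cite{MO}. Recurrence in changing environments is studied in \cite{ABGK,LiP}. Consensus is a different property from recurrence, since it involves, for each $t$, a walk run backwards from time $t$. For the chain we borrow the dual walk used in \cite{Bis}, and the self-similar test functions of the theory of controlled martingales \cite{GPZ,AZ}. To our knowledge, the best decay over all infinite networks has not been considered before.

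Section~\ref{prel} fixes the notation. In Section~\ref{main} we determine the critical exponent. Section~\ref{chain} deals with the chain, and Section~\ref{delay} with delays and asymmetry.

\section{Preliminary notions}\label{prel}

\begin{defn}[Network]
A \emph{network} is an infinite connected undirected simple graph $\mathcal G=(V,E)$, with degrees bounded by some $\Delta$, together with a root $r\in V$. We write $i\sim j$ if $\{i,j\}\in E$.
\end{defn}

For $f:V\to\mathbb R$ and an edge $e=\{i,j\}$, oriented arbitrarily, let $\nabla_ef=f_i-f_j$. For $U\subset V$ and edge weights $b$, we set
\[
\|f\|^2=\sum_{i\in V}f_i^2,\qquad \E_U(f)=\sum_{e\subset U}(\nabla_ef)^2,\qquad \E(f)=\E_V(f),\qquad \E^b(f)=\sum_{e\in E}b_e(\nabla_ef)^2 .
\]

\begin{defn}[Excitation profile]
A \emph{profile} is a nonincreasing function $\eps:[0,\infty)\to(0,1]$. Measurable weights $b_{ij}:[0,\infty)\to[0,\infty)$, $i\sim j$, are \emph{$\eps$-exciting} if there are $K,T,\tilde\alpha>0$ such that
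\begin{equation}\label{PE}
b_{ij}(t)\le K,\qquad \int_t^{t+T}b_{ij}(s)\,ds\ge\tilde\alpha\,\eps(t),\qquad\forall t\ge0,\ \forall i\sim j.
\end{equation}
They are \emph{reciprocal} if $b_{ij}=b_{ji}$.
\end{defn}

The profile $(1+t)^{-\beta}$ gives \eqref{PEbeta}, and $\eps\equiv1$ gives the classical condition. We will mostly work with the scalar linear system
\begin{equation}\label{lin}
z_r\equiv0,\qquad \dot z_i=\sum_{j\sim i}b_{ij}(t)(z_j-z_i),\quad i\ne r.
\end{equation}
Its right-hand side is an operator of norm at most $2K\Delta$ on every $\ell^p$. Hence, by Picard iteration, bounded data have a unique solution that is bounded on bounded time intervals. Solutions obey the comparison principle, and data in $[0,1]$ remain in $[0,1]$.

Throughout the paper, $u$ denotes the solution of \eqref{lin} with
\[
u_i(0)=1,\qquad\forall i\ne r.
\]
Away from the root, $1-u$ solves \eqref{lin} with zero data and a finitely supported source. Thus $1-u(t)\in\ell^1\subset\ell^2$ for all $t$. The letters $c,C$ denote positive constants that may change from line to line.

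\section{The alignment model without time delay}\label{main}

Let $x_i(t)\in\mathbb R^d$ be the opinion of agent $i\in V$. We consider
\begin{equation}\label{model}
\dot x_r=0,\qquad \dot x_i(t)=\sum_{j\sim i}\alpha_{ij}(t)\,\psi(x_i(t),x_j(t))\,(x_j(t)-x_i(t)),\quad i\ne r,
\end{equation}
where $\alpha_{ij}(t)\in[0,1]$ and the influence function $\psi$ is symmetric, positive, bounded and continuous. This is the undelayed model of \cite{CCP2} on a rooted digraph of infinite depth, without the normalization by the number of agents. Solutions are understood to be bounded on $V\times[0,t]$ for every $t$. Distant agents need a long time to feel the root, so we ask for convergence agent by agent.

\begin{defn}[Consensus]
A solution \emph{converges to consensus} if $x_i(t)\to x_r$ as $t\to\infty$, for every $i\in V$. A network \emph{tolerates} the profile $\eps$ if, for all reciprocal $\eps$-exciting weights $\alpha_{ij}$, every solution of \eqref{model} converges to consensus.
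\end{defn}

\begin{thm}\label{thmmain}
Let $\beta_*$ be as in \eqref{betastar}.
\begin{enumerate}
\item[(i)] There is a network with degrees at most $5$ that tolerates $(1+t)^{-\beta}$ for all $0\le\beta\le\beta_*$.
\item[(ii)] If $\beta>\beta_*$, no network tolerates $(1+t)^{-\beta}$.
\end{enumerate}
\end{thm}

\begin{oss}
The following heuristic explains the value of $\beta_*$. Consider a group of $W$ agents, joined to the root by a path of length $R$ and to the rest of the network by a path of length $R'$. Suppose that the weights range between $\epsilon=t^{-\beta}$ and $1$. The root has time to convince the group if $RW\ll\epsilon t$. The group then screens off the outer agents if $R/\epsilon\ll R'\ll W$. With $W\approx R'=R^p$, the group is therefore useful when
\[
R^{(p+1)/(1-\beta)}\ll t\ll R^{(p-1)/\beta}.
\]
The next group, at distance $R^p$, takes over in time if $\frac{\beta}{1-\beta}\le\frac{p-1}{p(p+1)}$. The best choice is $p=1+\sqrt2$, which gives $\beta_*$.
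\end{oss}

In the sequel $q:=1+\sqrt2$, so that
\begin{equation}\label{q}
q^2-1=2q,\qquad \frac{1-\beta_*}{\beta_*}=q^2 .
\end{equation}
We first remove $\psi$ and $d$ from the problem.

\begin{lem}\label{red}
A network tolerates $\eps$ if and only if $u_i(t)\to0$ for every $i$ and all reciprocal $\eps$-exciting weights $b$.
\end{lem}

\begin{proof}
Given a solution of \eqref{model}, put $b_{ij}=\alpha_{ij}\psi(x_i,x_j)$. Comparison, applied to each projection of $x_i-x_r$, gives
\[
|x_i(t)-x_r|\le u_i(t)\sup_j|x_j(0)-x_r|.
\]
In particular, the opinions stay in a compact set, on which $\psi$ has a positive minimum. So $b$ is reciprocal and $\eps$-exciting, and the condition is sufficient.

Conversely, let $b$ be reciprocal and satisfy \eqref{PE}. Fix a unit vector $\mathbf e$, and let $\psi_0=\min_{|y|,|y'|\le1}\psi(y,y')$ and $\theta=\min\{1,\psi_0/K\}$. Then $x_i(t)=u_i(\theta t)\mathbf e$ solves \eqref{model} with
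\[
\alpha_{ij}(t)=\frac{\theta\, b_{ij}(\theta t)}{\psi(x_i(t),x_j(t))}\in[0,1].
\]
These weights are reciprocal. They are $\eps$-exciting with window $T/\theta$, because $\eps(\theta t)\ge\eps(t)$.
\end{proof}

\subsection{Proof of the consensus result}

We use truncations in the manner of De Giorgi. The next lemma is a local energy estimate that allows links to be switched off. Recovering the energy from the dissipation at nearby times is an idea also used in \cite{MO}.

\begin{lem}\label{local}
Let $b$ be reciprocal, with $0\le b\le K$. Assume that $\int_s^{s+T}b_e\ge\tilde\alpha\epsilon$ for all edges $e$, where $s\ge0$ and $\epsilon\in(0,1]$. Let $\lambda\ge0$, $f=(u-\lambda)_+$, and let $\phi\ge0$ be finitely supported. Set
\[
y=\sum_i\phi_i^2f_i^2,\qquad \mathcal N=\sum_{e=\{i,j\}}\max\{f_i,f_j\}^2(\nabla_e\phi)^2,
\]
and let $\underline\phi_e$ be the minimum of $\phi$ over the endpoints of $e$ and their neighbors. Then $\dot y\le4K\mathcal N$ a.e., and
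\begin{equation}\label{window}
y(s+T)\le y(s)-c\,\epsilon\sum_e\underline\phi_e^{\,2}\,(\nabla_ef(s))^2+4K\int_s^{s+T}\mathcal N ,
\end{equation}
where $c>0$ depends only on $K,T,\tilde\alpha,\Delta$.
\end{lem}

\begin{proof}
Let $h=(\lambda-u)_+$. For $e=\{i,j\}$, put
\[
D_e:=b_e\nabla_eu\,\nabla_ef=b_e\big((\nabla_ef)^2+h_if_j+h_jf_i\big).
\]
Since $f_r=0$, we have $\dot y=-2\sum_eb_e\nabla_eu\,\nabla_e(\phi^2f)$. Moreover,
\[
\nabla_eu\,\nabla_e(\phi^2f)=(\nabla_e(\phi f))^2-f_if_j(\nabla_e\phi)^2+h_i\phi_j^2f_j+h_j\phi_i^2f_i,
\]
and $(\nabla_e(\phi f))^2\ge\frac12\phi_i^2(\nabla_ef)^2-f_j^2(\nabla_e\phi)^2$. Therefore
\begin{equation}\label{cacc}
\dot y\le-\sum_{e=\{i,j\}}\min\{\phi_i,\phi_j\}^2D_e+4K\mathcal N .
\end{equation}

Let $I_i=\sum_{e\ni i}\int_s^{s+T}D_e$, and let $\omega_i$ be the oscillation of $f_i$ on $[s,s+T]$. We claim that $\omega_i^2\le CI_i$. When $f_i>0$, the quantity $b_e|u_j-u_i|$ is at most $\sqrt{KD_e}$ if $u_j\ge\lambda$, and equals $D_e/f_i$ otherwise. If $\omega_i>0$, there is a subinterval on which $f_i\ge\omega_i/2$ and $f_i$ changes by $\omega_i/2$. Integrating $|\dot f_i|$ over it gives
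\[
\omega_i/2\le\sqrt{KT\Delta I_i}+2I_i/\omega_i,
\]
which proves the claim.

Next, $D_e\ge b_e(\nabla_ef)^2$ implies $\tilde\alpha\epsilon\min_{[s,s+T]}(\nabla_ef)^2\le I_i$. Together with the claim, this yields
\[
\epsilon(\nabla_ef(s))^2\le C(I_i+I_j).
\]
We multiply by $\underline\phi_e^{\,2}$ and sum over $e$. Each edge is counted at most $2\Delta$ times on the right, so \eqref{window} follows by integrating \eqref{cacc}.
\end{proof}

We now build the network. We use the existence of expanders \cite{Bol,HLW}: there is $c_0>0$ such that, for every even $B\ge4$, some $3$-regular graph on $B$ vertices has Laplacian spectral gap at least $c_0$. Such a graph has diameter $O(\ln B)$.

\begin{defn}[The network $\mathcal G_*$]
For $n\ge1$, let
\[
R_n=\big\lceil e^{q^n-n^2}\big\rceil,\qquad \ell_n=\big\lceil R_n^{3/4}\big\rceil,\qquad B_n=2\big\lceil e^nR_{n+1}/\ell_n\big\rceil+2 .
\]
The \emph{block} $\mathcal B_n$ is the Cartesian product of an expander on $B_n$ vertices with the path $\{-\ell_n,\dots,\ell_n\}$. The copies of the expander are its \emph{layers}. A path of $R_n$ edges joins a vertex of the last layer of $\mathcal B_{n-1}$ (the root, if $n=1$) to a vertex of the first layer of $\mathcal B_n$.
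\end{defn}

All degrees are at most $5$. Let $\Omega_n$ consist of the root and the first $n$ paths and blocks. Then
\begin{equation}\label{sizes}
W_n:=|\mathcal B_n|\asymp e^nR_{n+1},\qquad|\Omega_n\setminus\mathcal B_n|\le Ce^nR_n .
\end{equation}
Every vertex of $\Omega_n$ is within distance $CR_n$ of the root. By the Cauchy--Schwarz inequality,
\begin{equation}\label{poinc}
\sum_{i\in\Omega_n}f_i^2\le CR_nW_n\,\E_{\Omega_n}(f)\qquad\text{if }f_r=0 .
\end{equation}
The same holds for the set $\Omega_n'$ obtained from $\Omega_n$ by deleting the layers $1,\dots,\ell_n$ of $\mathcal B_n$.

If $f$ vanishes on at least half of a finite graph $U$ with spectral gap $\lambda_U$, and $\bar f$ is its mean on $U$, then
\begin{equation}\label{half}
\sum_{i\in U}f_i^2\le2\sum_{i\in U}(f_i-\bar f)^2\le\frac2{\lambda_U}\E_U(f).
\end{equation}
Here $\lambda_U\ge c_0$ for a layer, and $\lambda_U\ge c\ell_n^{-2}$ for $\mathcal B_n$.

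\begin{proof}[Proof of Theorem \ref{thmmain}\,(i)]
It is enough to treat $\beta=\beta_*$. Let $b$ be reciprocal and satisfy \eqref{PE} on $\mathcal G_*$, and fix $\delta>0$. Given a large $t$, put $\epsilon=(1+t)^{-\beta_*}$. Let $n$ be the least index such that
\begin{equation}\label{choice}
1/\epsilon\le\Lambda_n:=e^{-n}R_{n+1}/R_n .
\end{equation}
Then $n\to\infty$ as $t\to\infty$, and $o(1)$ refers to this limit. We write $R,\ell,B,W$ for $R_n,\ell_n,B_n,W_n$. Since $R_{n+1}=R^{q+o(1)}$ and $e^n=R^{o(1)}$, for large $t$ we have
\begin{equation}\label{powers}
1/\epsilon\le R^{1.42},\qquad B\ge R^{1.6}.
\end{equation}
By \eqref{q} and the minimality of $n$, we have $\epsilon(1+t)=\epsilon^{-q^2}>\Lambda_{n-1}^{q^2}$. With $\rho_k=q^k-k^2$,
\[
\ln\frac{\Lambda_{n-1}^{q^2}}{RW}=-(\rho_{n+1}-2q\rho_n+q^2\rho_{n-1})+O(n)=2n^2+O(n).
\]
Thus, for large $t$,
\begin{equation}\label{time}
\epsilon t\ge e^{n^2}RW .
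\end{equation}

We apply Lemma~\ref{local} four times. Each time we obtain $0\le y\le CW$ and
\[
y(s+T)\le(1-\theta)y(s)+F\qquad\text{for all }s\in[t_1,t-T],
\]
with $c\epsilon/(RW)\le\theta<1$. By \eqref{time} and $\ln W=O(q^n)$, iteration then gives
\begin{equation}\label{iter}
y(s)\le CW\exp(-ce^{n^2})+F/\theta=o(1)+F/\theta,\qquad\forall s\in[t_1+t/5,t].
\end{equation}

\emph{Step 1: half of the block.} Take $\lambda=0$. Let $\phi=1$ on $\Omega_n$ and on the next vertex, let it decrease linearly to $0$ along the rest of the $(n+1)$-th path, and let it vanish beyond. Then $\mathcal N\le C/R_{n+1}$, and \eqref{poinc} gives $y\le CRW\E_{\Omega_n}(f)+R_{n+1}$. So we can take
\[
t_1=0,\qquad\theta=\frac{c\epsilon}{RW},\qquad F=\theta R_{n+1}+\frac C{R_{n+1}}.
\]
By \eqref{iter}, \eqref{sizes} and \eqref{choice},
\[
y\le o(1)+R_{n+1}+\frac{CRW}{\epsilon R_{n+1}}\le Ce^{-n}W\qquad\text{on }[t/5,t].
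\]
Hence, at each of these times, $u\le\delta$ on at least half of $\mathcal B_n$.

\emph{Step 2: half of each layer.} Take $\lambda=\delta$ and $t_1=t/5$. Choose $\phi$ as before, but decreasing to $0$ in $\lceil R^{3/2}\rceil$ steps. Then $\mathcal N\le CR^{-3/2}$. By Step 1, \eqref{half} and \eqref{sizes},
\[
y\le C\ell^2\E_{\mathcal B_n}(f)+CR^{3/2}.
\]
With $\theta=c\epsilon/\ell^2$, we get from \eqref{iter} and \eqref{powers}
\[
y\le o(1)+CR^{3/2}+\frac{C\ell^2}{\epsilon R^{3/2}}\le CR^{3/2}=o(B)\qquad\text{on }[2t/5,t].
\]
Hence, at each of these times, $u\le2\delta$ on at least half of every layer of $\mathcal B_n$.

\emph{Step 3: the middle layers.} Take $\lambda=2\delta$, $t_1=2t/5$ and $\kappa=R^{-0.72}$. Let $\phi=e^{-\kappa|k|}$ on layer $k$ of $\mathcal B_n$, and $\phi=0$ elsewhere. Applying \eqref{half} to the layers with $|k|<\ell$, we find
\[
\sum_e\underline\phi_e^{\,2}(\nabla_ef)^2\ge c\,(y-2Be^{-2\kappa\ell}).
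\]
Also, $\mathcal N\le C\kappa^2y+2e^{-2\kappa\ell}$. Since $\dot y\le4K\mathcal N$, Gronwall's inequality gives $y\le C(y(s)+e^{-2\kappa\ell})$ on $[s,s+T]$. By \eqref{powers}, $\kappa^2=o(\epsilon)$, so we can take $\theta=c\epsilon$ and $F=CBe^{-2\kappa\ell}$.

Now $\kappa\ell\ge R^{0.03}$, while $B/\epsilon$ is bounded by a power of $R$. Thus $y=o(1)$ on $[3t/5,t]$. Hence, at these times, $u\le3\delta$ on the whole of layers $1$ and $2$.

\emph{Step 4: the inner agents.} Take $\lambda=3\delta$ and $t_1=3t/5$. Let $\phi$ be the indicator of the union of $\Omega'_n$ and layer $1$. By Step 3, $\mathcal N=0$ and
\[
y=\sum_{i\in\Omega_n'}f_i^2\le CRW\E_{\Omega'_n}(f).
\]
So $F=0$, and \eqref{iter} gives $y(t)=o(1)$.

Any fixed $i$ belongs to $\Omega'_n$ for large $t$. Therefore $\limsup_{t\to\infty}u_i(t)\le3\delta$. Since $\delta$ is arbitrary, Lemma~\ref{red} completes the proof.
\end{proof}

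\begin{oss}[The second-order model]
On $\mathcal G_*$, consider the Cucker--Smale system
\[
\dot x_i=v_i,\qquad\dot v_r=0,\qquad\dot v_i=\sum_{j\sim i}\alpha_{ij}\tilde\psi(|x_i-x_j|)(v_j-v_i),\quad i\ne r.
\]
Let the weights be reciprocal and satisfy \eqref{PEbeta}, and let $\tilde\psi$ be bounded and continuous, with $\tilde\psi(s)\ge(1+s)^{-\eta}$. Assume that the initial velocities and the initial distances between neighbors are bounded. These distances then grow at most linearly, so the weights $\alpha_{ij}\tilde\psi$ are exciting with exponent $\beta+\eta$. Hence $v_i(t)\to v_r$ for all $i$ whenever $\beta+\eta\le\beta_*$. We do not claim that the relative positions stay bounded.
\end{oss}

\subsection{Proof of the optimality result}

Fix a network and $\beta\in(\beta_*,1)$, since larger exponents follow from this case. We will find reciprocal weights with
\begin{equation}\label{adm}
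(1+t)^{-\beta}\le b_e(t)\le1
\end{equation}
such that $u_i(t)\not\to0$ for some neighbor $i$ of the root. The idea is to carry the opinion $1$ towards the root through smaller and smaller groups of agents, each insulated by weak links. One transfer is controlled by the following estimate.

\begin{lem}\label{energy}
Let $b$ be reciprocal and bounded. Let $\phi$ be bounded, with $\phi_r=0$ and $\E(\phi)<\infty$. If $z$ solves \eqref{lin} and $z(s_0)-\phi\in\ell^2$, then for $s\ge s_0$
\[
\|z(s)-\phi\|^2+\int_{s_0}^s\E^b(z)\le\|z(s_0)-\phi\|^2+\int_{s_0}^s\E^b(\phi).
\]
\end{lem}

\begin{proof}
The difference $z-\phi$ solves \eqref{lin} with a source in $\ell^2$, so it stays in $\ell^2$. Summing by parts,
\[
\frac d{ds}\|z-\phi\|^2=-2\sum_eb_e\nabla_ez\,(\nabla_ez-\nabla_e\phi)\le\E^b(\phi)-\E^b(z).\qedhere
\]
\end{proof}

The assumption $\beta>\beta_*$ enters only through the next lemma. Put $\mu=\beta/(1-\beta)$, so that $\mu>q^{-2}$. An index $J$ is a \emph{record} of a sequence $w_0,w_1,\dots$ if $w_J>w_l$ for all $l<J$. We denote by $G(J)$ the largest gap between consecutive records in $[0,J]$, with $G(0)=0$.

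\begin{lem}\label{records}
There is $M$ such that every sequence of integers $w_0,\dots,w_M$ with $w_j\ge j+1$ has a record $J$ satisfying
\begin{equation}\label{good}
G(J)+2\le\mu\,(w_J+J-1).
\end{equation}
\end{lem}

\begin{proof}
Suppose that there are arbitrarily long sequences with no such record. Since $G(J)\le J$, they satisfy $w_j\le1+(j+2)/\mu$ at the records, and hence for all $j$. A diagonal argument gives an infinite sequence with $w_j\ge j+1$ and no record satisfying \eqref{good}.

Let $j_0<j_1<\dots$ be its records. We have $j_{k+1}\le w_{j_{k+1}-1}\le w_{j_k}$, and therefore
\[
\mu\,(j_{k+1}+j_k-1)<G(j_k)+2 .
\]
In particular, $p:=\limsup j_{k+1}/j_k$ is finite. For each $\delta>0$, all but finitely many gaps satisfy $j_k-j_{k-1}\le(1-1/p+\delta)j_k$. So $\limsup G(j_k)/j_k\le1-1/p$, and we obtain
\[
\mu\le\frac{p-1}{p(p+1)}\le q^{-2}.
\]
The last inequality is equivalent to $(p-q)^2\ge0$, by \eqref{q}. This is a contradiction.
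\end{proof}

Fix such an $M$. We now extract a sequence $w_0,\dots,w_M$ from the network.

For a ball $\Lambda$ centered at $r$, let $h^\Lambda$ be harmonic in $\Lambda\setminus\{r\}$, with $h^\Lambda_r=0$ and $h^\Lambda=1$ outside $\Lambda$. As $\Lambda$ grows, $h^\Lambda$ decreases to a stationary solution $h^\infty$ of \eqref{lin} with $b\equiv1$. If $\sum_{i\sim r}h_i^\infty>0$, we are done, because $u\ge h^\infty$ for these weights. So we assume from now on that $\sum_{i\sim r}h_i^\Lambda\to0$.

For each integer $Q\ge3$, choose $\Lambda$ so large that
\[
g:=h^\Lambda\Big/\sum_{i\sim r}h_i^\Lambda
\]
exceeds $Q^{M+1}$ outside $\Lambda$. Orient the edges towards larger values of $g$. Then $|\nabla g|$ is an acyclic unit flow from $r$ to $V\setminus\Lambda$. We use the classical random path associated with such a flow (see \cite[Chapters 2 and 3]{LP}). It starts at $r$ and leaves each vertex along an outgoing edge chosen with probability proportional to the flow. This path $\pi$ ends outside $\Lambda$, the function $g$ increases strictly along it, and
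\[
\mathbb P(e\in\pi)=|\nabla_eg|\le1 .
\]
Consequently, for $a>0$,
\begin{equation}\label{trunc}
\E(\min\{g,a\})\le\mathbb E\sum_{e\in\pi}|\nabla_e\min\{g,a\}|\le a .
\end{equation}

Let $o_0$ be the vertex of $\pi$ that follows $r$. For $1\le j\le M+1$, let $o_j$ be the first vertex of $\pi$ with $g\ge Q^j$. The \emph{segment} $\pi_j$, $0\le j\le M$, is the part of $\pi$ from $o_j$ to $o_{j+1}$, endpoints included. It has at least $Q^{j+1}-Q^j-1$ vertices, and $g\le2Q^{j+1}$ on $\pi_0\cup\dots\cup\pi_j$. By \eqref{trunc} and the Cauchy--Schwarz inequality, for every $z:V\to\mathbb R$ and $U\subset V$,
\begin{equation}\label{var}
\mathbb E\sum_{\substack{e\in\pi_0\cup\dots\cup\pi_j\\ e\subset U}}|\nabla_ez|\le\big(2Q^{j+1}\E_U(z)\big)^{1/2}.
\end{equation}

Different paths may cross very different parts of the network. We therefore select a set of paths that behave alike. Below, $O(\cdot)$ and $o(\cdot)$ refer to $Q\to\infty$, and the dependence on $Q$ is usually omitted.

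\begin{defn}
A \emph{family} consists of an infinite set $\mathcal Q$ of values of $Q$ and of sets of paths $\Gamma_Q$, $Q\in\mathcal Q$, with $\inf_Q\mathbb P(\pi\in\Gamma_Q)>0$. Functions $\phi=\phi^Q:V\to[0,1]$, defined for all large $Q\in\mathcal Q$, are \emph{$(j,w)$-small} if
\[
\phi_r=0,\qquad\E(\phi)=O(Q^{-j}),\qquad\|\phi\|^2=O(Q^w).
\]
A pair $(j,w)\in\{0,\dots,M\}^2$ is \emph{light} for the family if some $(j,w)$-small $\phi$ equals $1$ on $\pi_j$ for all $\pi\in\Gamma_Q$.
\end{defn}

We fix a family with the largest possible number of light pairs. We say that a property holds for \emph{most paths} if the paths of $\Gamma_Q$ violating it have probability $o(1)$. Let $w_j$ be the least $w$ such that $(j,w)$ is light, and $w_j=M+1$ if there is none. Counting the vertices of $\pi_j$ gives $w_j\ge j+1$.

\begin{lem}\label{heavy}
If $\xi$ is $(j,w_j-1)$-small, then for most paths $\xi<1$ at some vertex of $\pi_j$.
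\end{lem}

\begin{proof}
Otherwise, along an infinite subset of $\mathcal Q$, the paths of $\Gamma_Q$ with $\xi=1$ on $\pi_j$ have probability bounded below. They form a family for which all the previous light pairs are light, and so is $(j,w_j-1)$. This contradicts maximality.
\end{proof}

\begin{prop}\label{relapse}
Any reciprocal weights satisfying \eqref{adm} on $[0,t_0]$ can be continued, keeping these properties, up to a time $t_1\ge t_0+1$ such that $\max_{i\sim r}u_i(t_1)\ge4^{-M-1}$.
\end{prop}

\begin{proof}
Let $J$ be a record of $w_0,\dots,w_M$ satisfying \eqref{good}. Put
\[
m=G(J)+2,\qquad\epsilon=Q^{-m},\qquad\sigma=Q^{w_J+J-1}/\epsilon .
\]
By \eqref{good}, $\sigma\ge Q^{m/\mu+m}=\epsilon^{-1/\beta}$. Thus, after time $\sigma$, all weights in $[\epsilon,1]$ satisfy \eqref{adm}.

We prove the following claim for the records $j\le J$, in decreasing order. For large $Q\in\mathcal Q$, the weights can be continued up to a time, not smaller than $\sigma$, at which
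\begin{equation}\label{ind}
u\ge4^{j-J-1}h,\qquad\text{where }\E(h)=O(Q^{-j})\text{ and }h=1\text{ on }\pi_j\text{ for most paths}.
\end{equation}
Here $h:V\to[0,1]$ and $h_r=0$. The implied constants may depend on the weights on $[0,t_0]$.

\emph{The case $j=J$.} Let $\phi=\min\{1,g/Q^J\}$ if $J\ge1$, and let $\phi$ be the indicator of $V\setminus\{r\}$ if $J=0$. Then $\E(\phi)=O(Q^{-J})$ by \eqref{trunc}, and $\pi_J\subset U:=\{\phi=1\}$. At times $s>t_0$, we give weight $1$ to the edges contained in $U$ and weight $\max\{(1+s)^{-\beta},\epsilon\}$ to the others. Since $\sigma^{-\beta}\le\epsilon$ and $\beta<1$,
\[
\int_{t_0}^{2\sigma}\E^b(\phi)=O(\sigma\epsilon Q^{-J})=O(Q^{w_J-1}).
\]
Let $z\le u$ be the solution with $z(t_0)=\min\{u(t_0),\phi\}$. Then $\|z(t_0)-\phi\|\le\|1-u(t_0)\|=O(1)$. By Lemma~\ref{energy}, there is a time in $[\sigma,2\sigma]$ at which
\[
\|z-\phi\|^2=O(Q^{w_J-1}),\qquad\E^b(z)=O(\epsilon Q^{-J}).
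\]
We stop at this time. The second bound gives $\E(z)=O(Q^{-J})$ and, as $m\ge2$, $\E_U(z)=O(Q^{-J-2})$.

The function $\min\{1,4(\phi-z)_+\}$ is thus $(J,w_J-1)$-small. By Lemma~\ref{heavy}, for most paths $z>3/4$ somewhere on $\pi_J$. By \eqref{var} and Markov's inequality, for most paths $z$ varies by less than $1/4$ along $\pi_J$. Hence \eqref{ind} holds with $h=\min\{1,2z\}$.

\emph{From a record $j$ to the preceding record $k$.} We have
\[
k+m\ge j+2,\qquad w_l\le w_k\le w_j-1\le M\quad\text{for }k\le l<j .
\]
So the pairs $(l,w_l)$, $k\le l<j$, are light. The maximum $\chi$ of the corresponding functions is $(k,w_k)$-small, and equals $1$ on $\pi_k\cup\dots\cup\pi_{j-1}$ for all $\pi\in\Gamma_Q$. With $h$ as in \eqref{ind}, set
\[
h'=\min\{1,2h\},\qquad h''=(2h-1)_+,\qquad\phi=\max\{h',\chi\},\qquad U=\{\phi=1\}.
\]
Then $\E(\phi)=O(Q^{-k})$, $0\le\phi-h'\le\chi$ and $\{h''>0\}\subset U$. Moreover, $\pi_k\cup\dots\cup\pi_j\subset U$ for most paths.

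We now give weight $1$ to the edges contained in $U$ and weight $\epsilon$ to the others, so that $\E^b(\phi)=O(\epsilon Q^{-k})$. Let $z$ be the solution starting from $h'$ at the present time. By comparison, $u\ge\frac12\,4^{j-J-1}z$. We apply Lemma~\ref{energy} on an interval of length $Q^{w_k+k}/\epsilon$, and stop at a time at which
\[
\|z-\phi\|^2=O(Q^{w_k}),\qquad\E^b(z)=O(\epsilon Q^{-k}).
\]
In particular, $\E(z)=O(Q^{-k})$ and $\E_U(z)=O(Q^{-j-2})$.

Consider $\xi=\min\{h'',4(\phi-z)_+\}$. If $h''$ vanishes at an endpoint of $e$, then $|\nabla_e\xi|\le|\nabla_eh''|$. Otherwise $e\subset U$, and $|\nabla_e\xi|\le\max\{|\nabla_eh''|,4|\nabla_ez|\}$. Thus
\[
\E(\xi)\le\E(h'')+16\,\E_U(z)=O(Q^{-j}),\qquad\|\xi\|^2=O(Q^{w_k}),
\]
so $\xi$ is $(j,w_j-1)$-small.

For most paths $h''=\phi=1$ on $\pi_j$, and Lemma~\ref{heavy} gives a vertex of $\pi_j$ where $z>3/4$. By \eqref{var}, for most paths $z$ varies by less than $1/4$ along $\pi_k\cup\dots\cup\pi_j$, so that $z\ge1/2$ on $\pi_k$. Hence \eqref{ind} holds for $k$, with $\min\{1,2z\}$ in place of $h$. This proves the claim.

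Finally, $0$ is a record and $\pi_0$ starts at a neighbor of the root. It remains to take one sufficiently large $Q\in\mathcal Q$ in \eqref{ind} with $j=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}\,(ii)]
We apply Proposition~\ref{relapse} infinitely many times. The resulting weights satisfy \eqref{adm}, hence \eqref{PEbeta} with $T=1$ and $\tilde\alpha=2^{-\beta}$. The root has finitely many neighbors, so one of them satisfies $\limsup_{t\to\infty}u_i(t)\ge4^{-M-1}$. We conclude by Lemma~\ref{red}.
\end{proof}

\section{The alignment model on the chain}\label{chain}

We now consider \eqref{model} on the simplest network, namely $V=\{0,1,2,\dots\}$, with edges $\{k,k+1\}$ and root $0$.

\begin{thm}\label{thmchain}
The chain tolerates a profile $\eps$ if and only if $\eps(t)(\ln t)^2\to\infty$ as $t\to\infty$. In particular, it does not tolerate $(1+t)^{-\beta}$ for any $\beta>0$.
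\end{thm}

\subsection{Proof of the logarithmic threshold}

Write $b_k=b_{k,k+1}$. If $z$ solves \eqref{lin}, its increments $p_k=z_{k+1}-z_k$ satisfy
\[
\dot p_0=b_1p_1-b_0p_0,\qquad\dot p_k=b_{k+1}p_{k+1}-2b_kp_k+b_{k-1}p_{k-1},\quad k\ge1.
\]
Let $X$ be the Markov chain on $\mathbb Z+\frac12$ that jumps from $\pm(k+\frac12)$ to each neighbor at rate $b_k(t)$. The system above is the forward equation of $|X|-\frac12$. Hence solutions that are nondecreasing in $k$ remain so. Moreover, if $X_0=\frac12$,
\begin{equation}\label{dual}
u_k(t)=\mathbb P(|X_t|<k).
\end{equation}

\begin{prop}\label{upper}
Let $b$ be reciprocal and $\eps$-exciting. For every $k$ and all large $t$,
\[
u_k(t)\le C\Big(t^{-c\sqrt{\eps(t)}}+\eps(t)^{-1}t^{-1/4}\Big).
\]
\end{prop}

\begin{proof}
The process $X$ is a martingale. Set $Y_n=X_{t-nT}/\sqrt{8KT}$ for $0\le n\le n_1:=\lfloor t/T\rfloor$. Given the past, $Y_{n-1}-Y_n$ has mean zero and third absolute moment at most $C$. Its variance $a$ lies in $[\delta,\frac14]$, where $\delta=c\,\eps(t)$. Indeed, the variance of an increment of $X$ is the expected integral of its jump rate. This integral is at most $2KT$. It is at least $2\tilde\alpha\eps(t)$ if there is no jump, which has probability at least $e^{-2KT}$.

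Let $\rho=\sqrt{\xi^2+\delta}$ and $F(\xi)=\operatorname{arccot}\rho$. For $a\in[\delta,\frac14]$,
\[
(1+\rho^2)(\xi F'+aF'')=-\frac{\xi^2}\rho+\frac{2a\xi^2}{\rho(1+\rho^2)}-\frac{a\delta}{\rho^3}\le-\frac{\xi^2}{2\rho}-\frac{\delta^2}{\rho^3}\le-\frac\rho4 .
\]
On the other hand, $(1+\rho^2)F\le\frac\pi2+\rho\le3\rho/\sqrt\delta$. So $2\nu F+\xi F'+aF''\le0$ for $\nu=\sqrt\delta/24$. Equivalently, $\Phi(x,s)=s^{-\nu}F(x/\sqrt s)$ satisfies $\frac a2\Phi_{xx}\le\Phi_s$.

We have $|F'''|\le C/\delta$, while $F$, $\xi F'$ and $\xi^2F''$ are bounded uniformly in $\delta$. Taylor's formula at $(Y_n,n-1)$ therefore gives, for $n\ge2$,
\[
\mathbb E\,\Phi(Y_{n-1},n-1)\le\mathbb E\,\Phi(Y_n,n)+C\delta^{-1}n^{-\nu-3/2}.
\]
Summing over $n_0<n\le n_1$, with $n_0=\lceil\sqrt{n_1}\rceil$, we obtain
\[
\mathbb E\,F(Y_{n_0}/\sqrt{n_0})\le\frac\pi2(n_0/n_1)^\nu+C\delta^{-1}n_0^{-1/2}.
\]
Finally, for large $t$, Chebyshev's inequality yields
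\[
\mathbb P\big(|X_t|<k\,\big|\,Y_{n_0}\big)\le\min\{1,n_0/Y_{n_0}^2\}\le CF(Y_{n_0}/\sqrt{n_0}).
\]
The result follows from \eqref{dual}.
\end{proof}

\begin{lem}\label{halving}
Let $l\ge1$ be an integer and $\epsilon\in(0,1]$. Let $b_k=\epsilon$ for $k<l$ and $b_k=1$ for $k\ge l$. Let $z$ be the solution starting from the indicator of $\{k\ge2l\}$. Then, at some time, $z_k\ge1-9\sqrt\epsilon$ for all $k\ge l$.
\end{lem}

\begin{proof}
The function $v=1-z$ is summable and nonincreasing in $k$. With $L=\lceil l/\sqrt\epsilon\,\rceil$, set
\[
S=\sum_k\min\{1,k/l\}\,v_k,\qquad Z=\sum_k\min\{(k-l)_+,L\}\,v_k .
\]
Summing by parts,
\[
\dot S=\frac\epsilon l(v_0-v_l)\le\frac\epsilon l,\qquad\dot Z=v_l-v_{l+L}.
\]
Initially $S\le2l$, so $S\le3l$ up to time $l^2/\epsilon$. On this interval, $0\le Z\le3lL$ and $v_{l+L}\le3l/L\le3\sqrt\epsilon$. Hence, at some time, $v_l\le3\sqrt\epsilon+3L\epsilon/l\le9\sqrt\epsilon$.
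\end{proof}

\begin{proof}[Proof of Theorem \ref{thmchain}]
Sufficiency follows from Proposition~\ref{upper} and Lemma~\ref{red}.

For necessity, assume that $\eps(t)(\ln t)^2\le A$ for arbitrarily large $t$. Suppose that weights in $[0,1]$ have been chosen on $[0,t_0]$. Pick such a $t>t_0$, with $t\ge2$ and $\epsilon:=\eps(t)\le18^{-2}$, and use the weight $1$ on $[t_0,t+1]$. The sum $\sum_{k\ge1}(1-u_k)$ has derivative $b_0u_1\le1$, and its terms are nonincreasing in $k$. Thus $u_k(t+1)\ge\frac12$ for $k\ge2^N$, where $N=\lceil\log_2(2t+2)\rceil$.

We apply Lemma~\ref{halving} successively with $l=2^{N-1},\dots,2,1$. By comparison, we reach a time at which
\[
u_1\ge\tfrac12(1-9\sqrt\epsilon)^N\ge c(A)>0 .
\]
We repeat the whole procedure infinitely often. The weights at any time $s$ are at least $\eps((s-1)_+)$, so \eqref{PE} holds with $T=\tilde\alpha=1$. Since $u_1(t)\not\to0$, the chain does not tolerate $\eps$.
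\end{proof}

\section{The alignment model with time delay}\label{delay}

The results of \cite{CCP2} allow asymmetric weights and delays of any size. We show that neither can be allowed on an infinite network. Take $\psi\equiv1$ and $d=1$, and consider, for a constant $\tau\ge0$,
\begin{equation}\label{del}
x_r\equiv0,\qquad\dot x_i(t)=\sum_{j\sim i}\alpha_{ij}(t)\big(x_j(t-\tau)-x_i(t)\big),\qquad x_i\equiv1\text{ on }[-\tau,0],\quad i\ne r.
\end{equation}

\begin{thm}\label{thmdelay}
On every network, the solution of \eqref{del} fails to converge to consensus in each of the following cases.
\begin{enumerate}
\item[(i)] For any $\tau>0$, with suitable reciprocal periodic weights that take values in $\{0,1\}$ and satisfy \eqref{PEbeta} with $\beta=0$.
\item[(ii)] For $\tau=0$ and any $\delta\in(0,1)$, with suitable constant nonreciprocal weights in $\{1-\delta,1\}$.
\end{enumerate}
\end{thm}

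\subsection{Proof of the failure of consensus}

Fix an infinite simple path $i_0,i_1,\dots$ that avoids the root. Let $v=1-x\in[0,1]$ and $S=\sum_{i\ne r}v_i\ge0$. In both cases we show that consensus, that is $v_i\to1$ for all $i$, would make $S$ negative.

\begin{proof}[Proof of Theorem \ref{thmdelay}]
(ii) Let $\alpha_{i_ki_{k+1}}=1$ for all $k$, and let all other weights be $1-\delta$. Then $v(t)\in\ell^1$ and
\[
\dot S=-\delta v_{i_0}+(1-\delta)\sum_{i\sim r}(1-v_i).
\]
Consensus would give $\dot S\to-\delta$, which is impossible.

(i) We divide time into rounds of length $2\tau$, and switch off all links in the second half of each round. In the first half, the delayed opinions then coincide with the opinions at the start of the round. In particular, $v$ is finitely supported after each round.

Partition $E$ into finitely many matchings. A period consists of one round for each matching and one special round.

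In the round of a matching, its edges have weight $1$ throughout the first half, and the others have weight $0$. Two matched agents other than $r$ move towards each other by the same amount. So $S$ is unchanged, except for an increase of $(1-e^{-\tau})(1-v_i)$ if $r$ is matched with $i$. These rounds ensure \eqref{PEbeta} with $\beta=0$.

In the special round only the edges $\{i_k,i_{k+1}\}$ are used. Their weights $a_k(s)$, $s\in[0,\tau]$, depend on $k$ modulo $3$. Put $A_k(s)=\exp(-\int_s^\tau a_k)$ for $k\ge0$, and $A_{-1}\equiv1$. By variation of constants, the round acts on $(v_{i_k})_k$ as a tridiagonal stochastic matrix $P$, with
\[
P_{k,k+1}=\int_0^\tau A_{k-1}\,dA_k,\qquad P_{k+1,k}=\int_0^\tau A_{k+1}\,dA_k .
\]
Its $k$-th column has sum $1+d_{k-1}-d_k$, where
\[
d_{-1}=0,\qquad d_k=\int_0^\tau(A_{k-1}-A_{k+1})\,dA_k,\quad k\ge0 .
\]

Fix $h\in(0,\frac13)$ with $-3\ln(1-3h)\le\tau$. We switch on the three residue classes one at a time, in the order
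\[
0,1,2;\qquad1,2,0;\qquad2,0,1.
\]
The durations are chosen so that each $A_k$ rises from $1-3h$ to $1$ in three steps of size $h$. The choice of $h$ ensures that the nine pulses fit in $[0,\tau]$.

At the start of each triple, the three functions are equal. Hence, for $k\ge1$, a triple contributes $h^2$ to $d_k$ if the class of $k$ is in the middle position, and $0$ otherwise. Each class is in the middle exactly once, so $d_k=h^2$ for all $k\ge1$. The special round therefore changes $S$ by
\[
-d_0v_{i_0}+(d_0-h^2)v_{i_1}.
\]
Under consensus, the change of $S$ over a period would tend to $-h^2$. This contradicts $S\ge0$.
\end{proof}

\end{document}
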